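# Tverberg numbers and the communication cost of maximizing quasi-concave functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the ability to evaluate a quasi-concave function is enough to maximize it. The function has at most $2^n$ arguments and depends on data held by any number of sites. For every combination of data, its upper level sets are assumed to belong to a fixed meet-semilattice $\mathcal K$. Cost is the number of bits communicated by a deterministic protocol, and local computation is free.

We prove that maximization always has cost polynomial in $n$ and in the cost of one evaluation if and only if the $n$th Tverberg number of $\mathcal K$ is polynomial in $n$. We also prove a polynomial Tverberg theorem for the powers of any fixed finite idempotent algebra with a weak near-unanimity term. For every other finite idempotent algebra, maximization can be exponentially more expensive than evaluation. For quasi-concave set functions in this model, evaluation alone yields the closure operator, a monotone linkage function and the minimal maximizer at polynomial cost.

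*Keywords:* Closure operator; Communication complexity; Quasi-concave function; Semilattice; Tverberg number

## 1. Introduction

A discrete optimization problem is often specified by a finite set $W$ of candidates and a rule that evaluates the objective on one candidate. Efficient algorithms usually need more than this rule. Continuing Mullat's work on monotone systems [19], Kempner and Muchnik [16] maximize a quasi-concave set function on a meet-semilattice by means of two further procedures: a monotone linkage function and a closure operator. They show that a linkage function always exists, but their formula for it is itself a maximization problem. They obtain closures from a membership test for convex geometries, and they propose closure construction as a subject for further study. Here we determine when evaluation alone is sufficient, with communication as the measure of cost.

In clustering and in databases, the objective is computed from data that may be stored at many sites, and it is quasi-concave whatever the data are. We model this by requiring all upper level sets to lie in an intersection-closed family $\mathcal K\subseteq 2^W$. Let $|W|\le 2^n$, and let $t_n$ be the $n$th Tverberg number of $\mathcal K$. Let $M(\mathcal K,c)$ be the worst-case cost of maximization when one evaluation costs at most $c$ bits. Our main result is that, for $c\ge n\ge2$,

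$$\frac{t_n-1}{n}\;\le\; M(\mathcal K,c)\;\le\;144\,c^4\,t_n^4. \tag{1}$$

The upper bound depends neither on the number of sites nor on the amount of data. Our second result settles all families defined by idempotent operations on a fixed finite set, applied coordinatewise. The overhead is polynomial when the operations generate a weak near-unanimity operation, and exponential otherwise. The same condition separates the two cases of the constraint satisfaction dichotomy [7,24]. The setting of [16] corresponds to the meet operation on $\{0,1\}$.

The closest earlier results concern nondeterministic communication between two parties, where $F$ is the indicator of a set of witnesses. Nondeterminism can be removed at polynomial cost when witnesses are unique (Yannakakis [23]), when they are few (Karchmer, Newman, Saks and Wigderson [15]; see also [12]), and when few witness sets can occur (Gavinsky [9]). Our algorithm covers these three cases, up to a polynomial. It also covers families, such as that of all subsemilattices of a Boolean lattice, with doubly exponentially many members. Convexity is used in the protocols of [6,14] in a different way: there each party holds its own constraints. We assume nothing about the contribution of an individual site.

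Section 2 describes the model and relates Tverberg numbers to random sampling. Section 3 gives the algorithm and the lower bound, and proves (1). Section 4 treats particular families, including the algebraic ones, and returns to closure construction.

## 2. Preliminaries

Throughout, $W$ is a non-empty finite set, $n\ge2$ is an integer with $|W|\le2^n$, and $\mathcal K\subseteq2^W$ contains $\varnothing$ and $W$. Logarithms are binary.

A function $F:W\to\mathbf R\cup\{-\infty\}$ is *$\mathcal K$-quasi-concave* if

$$\{w\in W: F(w)\ge u\}\in\mathcal K\quad\text{for every } u\in\mathbf R. \tag{2}$$

If $W=2^E$ and $\mathcal K$ consists of all intersection-closed subfamilies of $2^E$, then (2) is the usual condition $F(X\cap Y)\ge\min\{F(X),F(Y)\}$.

There are $k$ *sites*. Site $i$ holds an element $z_i$ of a non-empty finite set $Z_i$, and we write $z=(z_1,\dots,z_k)\in Z=Z_1\times\dots\times Z_k$. A *protocol* is a binary tree. At each internal node, a specified site broadcasts a bit determined by its own data, and this bit selects the next node. The leaves carry outputs, and the *cost* is the depth of the tree. For $k=2$ this is ordinary two-party communication. When each site holds one bit, protocols are decision trees.

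A *box* is a product $B=B_1\times\dots\times B_k\subseteq Z$. It *restricts* site $i$ if $B_i\ne Z_i$. In a protocol of cost at most $c$, the inputs that reach a given leaf form a box restricting at most $c$ sites.

An *instance of cost $c$*, where $c\ge1$ is an integer, is a family $(F_z)_{z\in Z}$ such that:

(i) $F_z$ is $\mathcal K$-quasi-concave for every $z\in Z$;

(ii) for every $w\in W$, some protocol of cost at most $c$ computes $z\mapsto F_z(w)$.

The instance and its evaluation protocols are known to all sites. A protocol *maximizes* the instance if, for every $z$, it outputs a maximizer of $F_z$ and the maximum value. Let $M(\mathcal K,c)$ be the least cost at which every instance of cost $c$, with any number of sites, can be maximized. Trivially $M(\mathcal K,c)\le c|W|$.

The *sampling number* $d(\mathcal K)$ is the least positive integer $d$ with the following property. For every probability distribution $\mu$ on $W$ there is a set $N\subseteq W$ with $|N|\le d$ such that, for independent samples $w_1,\dots,w_d$ from $\mu$,

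$$\Pr\big[\text{every } K\in\mathcal K \text{ containing } w_1,\dots,w_d \text{ meets } N\big]\ge\tfrac12. \tag{3}$$

We call $N$ a *net* for $\mu$. Clearly $d(\mathcal K)\le|W|$.

We call $\mathcal K$ a *semilattice* if it is closed under intersection. In this case $\tau(X)$ denotes the *closure* of $X\subseteq W$, the least member of $\mathcal K$ containing $X$. A *Tverberg $m$-partition* of a sequence of points is a partition of its terms into $m$ parts whose closures have a common point. Sequences may contain repetitions, and subsequences are called disjoint if their index sets are disjoint. The *Tverberg number* $t_m=t_m(\mathcal K)$ is the least $t$ such that every sequence of $t$ points has a Tverberg $m$-partition. To obtain such a partition it is enough to find $m$ disjoint subsequences whose closures meet, since unused terms can be added to any part.

We use the van den Berg–Kesten–Reimer inequality [21]. For events $G,H$ in a finite product probability space, let $G\,\square\,H$ consist of the outcomes having two disjoint sets of coordinates whose values force $G$ and $H$, respectively. Then $\Pr[G\,\square\,H]\le\Pr[G]\Pr[H]$.

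The passage from Tverberg partitions to a point lying in many hulls goes back to Bárány [3]. Related results for abstract convexity appear in [11,18]. We need the following form, in which the probability is constant and all losses are polynomial.

**Theorem 1.** *If $\mathcal K$ is a semilattice, then $d(\mathcal K)\le t_n$, and $t_m\le2m\,d(\mathcal K)^3$ for every $m\ge1$.*

**Proof.** Draw $t_n$ independent points from $\mu$. Let $G_j(w)$ be the event that $j$ disjoint subsequences each have $w$ in their closure. Since $G_j(w)\subseteq G_{j-1}(w)\,\square\,G_1(w)$, we have $\Pr[G_n(w)]\le\Pr[G_1(w)]^n$. Every outcome has a Tverberg $n$-partition, so

$$1\le\sum_{w\in W}\Pr[G_n(w)]\le2^n\max_{w\in W}\Pr[G_1(w)]^n.$$

Hence some $w$ lies in the closure of the sample with probability at least $1/2$, and $N=\{w\}$ satisfies (3).

Conversely, let $d=d(\mathcal K)$ and take a sequence of $t=2md^3$ points. Choose $d$ of its indices independently and uniformly. By (3), some point $w$ of the corresponding net lies in the closure of the chosen terms with probability at least $1/(2d)$. Suppose we have fewer than $m$ disjoint subsequences, each of length at most $d$ and each with $w$ in its closure. The random indices meet them with probability less than $d\cdot md/t=1/(2d)$. Thus a further such subsequence exists. □

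## 3. Maximizers of distributed quasi-concave functions

Fix an instance of cost $c$ with $k$ sites. Until Theorem 5, $\mathcal K$ need not be a semilattice. Put

$$d=d(\mathcal K),\qquad \ell=n+c,\qquad \kappa=\min\{k,\,4c^2d^2\},\qquad \delta=\frac1{2\kappa d}.$$

A *record* $e$ consists of a point $w(e)\in W$ and a reachable leaf of its evaluation protocol. Let $B(e)\neq\varnothing$ be the box of that leaf, and let $u(e)$ be its output. There are at most $2^\ell$ records. A record is *true* for $z$ if $z\in B(e)$, in which case $F_z(w(e))=u(e)$.

The algorithm repeatedly discards records that are false or cannot improve on the best point found. When evaluation on a net fails to produce a good point, it shows that many $d$-tuples of records are inconsistent. We first locate one site responsible for many of these inconsistencies.

**Lemma 2.** *Let $L$ be a non-empty box restricting at most $cd$ sites. Let $e_1,\dots,e_d$ be independent uniform elements of a non-empty set $V$ of records. If $L\cap B(e_1)\cap\dots\cap B(e_d)=\varnothing$ with probability at least $1/2$, then some site $i$ satisfies*

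$$q_i:=\Pr\big[L_i\cap B_i(e_1)\cap\dots\cap B_i(e_d)=\varnothing\big]\ge d\delta. \tag{4}$$

**Proof.** An intersection of boxes is empty only if it is empty in some coordinate. Hence $\sum_iq_i\ge1/2$, and $q=\max_iq_i\ge1/(2k)$. It remains to show that $q\ge1/(8c^2d^2)$.

If the sites restricted by $L$ contribute at least $1/4$ to the sum, then $q\ge1/(4cd)$, which is enough. Otherwise the set $J$ of the other sites contributes at least $1/4$. Let $p_i$ be the probability that $B(e_1)$ restricts $i$, so that $\sum_ip_i\le c$. For $i\in J$, the intersection in (4) can be empty only if at least two of the $d$ boxes restrict $i$. Thus $q_i\le d^2p_i^2/2$, and

$$\frac14\le\sum_{i\in J}q_i\le\sqrt q\sum_{i\in J}\sqrt{q_i}\le\sqrt q\;\frac{cd}{\sqrt2}.$$

This gives the required bound. □

Site $i$ can now rule out many records, but listing them would be too expensive. Instead it names a few records consistent with its data, and these determine a set containing all such records. This is the fingerprint idea of the container method [2,22]. For $d=2$ it corresponds to the basic step of Yannakakis's protocol [23].

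For a sequence $\sigma$ of at most $d$ records from $V$, complete $\sigma$ to $(e_1,\dots,e_d)$ by independent uniform elements of $V$, and define

$$a(\sigma)=\Pr\big[L_i\cap B_i(e_1)\cap\dots\cap B_i(e_d)\ne\varnothing\big].$$

These numbers depend only on $V$, $L$ and $i$. All choices below are made by fixed rules known to every site.

**The Filter Algorithm** $(V,L,i)$.

1. Let $\sigma$ be the empty sequence.
2. While some $e\in V$ satisfies $z_i\in B_i(e)$ and $a(\sigma e)<a(\sigma)+\delta$, site $i$ appends such an $e$ to $\sigma$.
3. Site $i$ broadcasts $\sigma$.
4. Return $C=\{e\in V: a(\sigma e)\ge a(\sigma)+\delta\}$.

**Lemma 3.** *Suppose that $z\in L$ and that (4) holds. Then the Filter Algorithm communicates at most $d\ell$ bits, $C$ contains every true record of $V$, and $|C|\le(1-\delta)|V|$.*

**Proof.** Initially $a(\sigma)\le1-d\delta$, and each appended record increases $a(\sigma)$ by less than $\delta$. If $\sigma$ reached length $d$, we would have $a(\sigma)<1$. But $z_i$ lies in $L_i$ and in $B_i(e)$ for every term $e$ of $\sigma$, so $a(\sigma)=1$, a contradiction. Hence the final sequence has length at most $d-1$. It can be encoded in $d\ell$ bits, and $a(\sigma)\le1-\delta$.

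A true record $e$ has $z_i\in B_i(e)$, so it belongs to $C$ by the stopping rule. Finally, the mean of $a(\sigma e)$ over $e\in V$ is $a(\sigma)$. Markov's inequality gives

$$\frac{|C|}{|V|}\le\frac{a(\sigma)}{a(\sigma)+\delta}\le1-\delta.\qquad\square$$

A *median* of a non-empty set $U$ of records is a value $u$ such that at least half of the records satisfy $u(e)\ge u$ and at least half satisfy $u(e)\le u$.

**The Elimination Algorithm.**

1. Let $U$ be the set of all records. Evaluate $F_z$ at an arbitrary point $w^*$.
2. While $U\ne\varnothing$ do
   - 2.1 Let $u$ be a median of $U$, and set $V=\{e\in U:u(e)\ge u\}$.
   - 2.2 Choose a net $N$ for the distribution of $w(e)$, where $e$ is uniform in $V$.
   - 2.3 Evaluate $F_z$ on $N$. Let $L$ be the intersection of the boxes of the leaves reached. Replace $w^*$ by a best point of $N\cup\{w^*\}$.
   - 2.4 If $F_z(w^*)\ge u$, delete from $U$ all records with $u(e)\le u$.
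   - 2.5 Otherwise choose $i$ satisfying (4), and set $U=(U-V)\cup\mathrm{Filter}(V,L,i)$.
3. Return $w^*$ and $F_z(w^*)$.

**Theorem 4.** *For every family $\mathcal K$ and every instance of cost $c$, the Elimination Algorithm is a maximizing protocol of cost at most $9\kappa d^2(n+c)^2$. In particular,*

$$M(\mathcal K,c)\le36\,c^2(n+c)^2\,d(\mathcal K)^4. \tag{5}$$

**Proof.** First we show that the site required in step 2.5 exists. At that step $u$ is real, and all points of $N$ have value less than $u$. Their values are the same for every input in $L$. Take $e_1,\dots,e_d\in V$, and suppose that some $z'$ lies in $L\cap B(e_1)\cap\dots\cap B(e_d)$. Then

$$K=\{w:F_{z'}(w)\ge u\}$$

belongs to $\mathcal K$, contains $w(e_1),\dots,w(e_d)$, and misses $N$. By (3), this happens for at most half of the tuples. The box $L$ contains $z$ and restricts at most $cd$ sites, so Lemmas 2 and 3 apply.

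The objects $U,V,N,L$ and $i$ are determined by the bits already broadcast. Thus the algorithm is a protocol, and choosing $i$ requires no communication.

At all times, $U$ contains every true record with $u(e)>F_z(w^*)$. Indeed, $F_z(w^*)$ never decreases, step 2.4 removes no record of larger value, and step 2.5 removes no true record. Every point has a true record, so $w^*$ is a maximizer when $U$ becomes empty.

Each iteration removes at least a fraction $\delta/2$ of $U$. Since $2^\ell(1-\delta/2)^{2\ell/\delta}<1$, there are at most $2\ell/\delta=4\kappa d\ell$ iterations. Each costs at most $cd+d\ell\le2d\ell$ bits. The total is at most $c+8\kappa d^2\ell^2\le9\kappa d^2\ell^2$. □

For semilattices there is a converse. Its proof embeds a version of multiparty set disjointness [1].

**Theorem 5.** *Let $\mathcal K$ be a semilattice and $k\ge2$. There is a $\{0,1\}$-valued instance of cost $k$, with $k$ sites, for which every maximizing protocol has cost at least*

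$$(t_k-1)\log\frac{k}{k-1}\;\ge\;\frac{t_k-1}{k}.$$

**Proof.** Let $v=t_k-1$, and let $w_1,\dots,w_v$ have no Tverberg $k$-partition. Site $i$ holds an arbitrary subset $z_i$ of $\{1,\dots,v\}$. Let $F_z$ be the indicator of

$$\bigcap_{i=1}^k\tau(\{w_j:j\in z_i\}).$$

This set belongs to $\mathcal K$, and $F_z(w)$ is evaluated with one bit from each site.

Each map $\varphi:\{1,\dots,v\}\to\{1,\dots,k\}$ defines an input $z^\varphi$ by $z_i^\varphi=\varphi^{-1}(i)$. On all these inputs the maximum is $0$. Consider a leaf with output value $0$ in a maximizing protocol, and let $\Phi$ be the set of maps whose inputs reach it.

Suppose that for some $j$ there are $\varphi_1,\dots,\varphi_k\in\Phi$ with $\varphi_i(j)=i$ for every $i$. The inputs reaching a leaf form a box, so $(z_1^{\varphi_1},\dots,z_k^{\varphi_k})$ also reaches this leaf. On this input $w_j$ has value $1$, a contradiction. Hence the maps in $\Phi$ take at most $k-1$ values at each $j$, and $|\Phi|\le(k-1)^v$. The protocol therefore has at least $(k/(k-1))^v$ leaves. □

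**Theorem 6.** *Inequality (1) holds for every semilattice $\mathcal K$ and every $c\ge n$. Moreover, for each $n\ge2$ let $\mathcal K_n$ be a semilattice on at most $2^n$ points. Then $M(\mathcal K_n,c)$ is bounded by a polynomial in $n$ and $c$ if and only if $t_n(\mathcal K_n)$ is bounded by a polynomial in $n$.*

**Proof.** Theorem 1 and (5) give $M(\mathcal K,c)\le36c^2(n+c)^2t_n^4$ for every $c$. Theorem 5, with $k=n$, gives $M(\mathcal K,c)\ge(t_n-1)/n$ for $c\ge n$. Both assertions follow. □

This lower bound uses $n$ sites. With only two sites, the *Radon number* $t_2$ determines the cost up to a quasi-polynomial.

**Corollary 7.** *Let $\mathcal K$ be a semilattice and $c\ge2$. The worst-case cost of maximizing a two-site instance of cost $c$ lies between $t_2-1$ and $18\,t_2^{\,2\lceil\log n\rceil}(n+c)^2$.*

**Proof.** The lower bound is Theorem 5. For the upper bound, recall Jamison's inequality $t_{2m}\le t_2t_m$ [13]. To see it, form $t_2$ groups of $t_m$ terms and take a Tverberg $m$-partition of each. Then take a Tverberg $2$-partition of the resulting common points. On each of its two sides, unite the corresponding parts of the groups. This gives $2m$ parts whose closures meet. Hence $t_n\le t_2^{\lceil\log n\rceil}$, and Theorems 1 and 4 apply with $\kappa\le2$. □

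## 4. Families admitting efficient maximization

We consider three cases. In the first, $\mathcal K$ has few members. In the second, it is defined by operations. The third is the original case of set functions.

*1. Few level sets.* Every family satisfies

$$d(\mathcal K)\le\lceil\log|\mathcal K|\rceil+1.$$

Indeed, let $d$ be the right-hand side. By the union bound, $d$ random points meet all members of measure at least $1/2$ with positive probability. Let $N$ consist of such points. A member missing $N$ contains a fresh sample of $d$ points with probability less than $2^{-d}$, so (3) holds.

In a two-party nondeterministic protocol, let $W$ be the set of witnesses and let $F_z$ indicate those accepted on $z$. Then $c=2$, and Theorem 4 finds a witness with cost polynomial in $n$ and $\log|\mathcal K|$. This includes witness sets of size at most $s$, for which $\log|\mathcal K|=O(sn)$, although [12,15] give sharper bounds in that case.

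If $\mathcal K$ consists of $\varnothing$, $W$ and the singletons, a most probable point is a net with $d=2$. Theorem 4 then gives the $O(n^2)$ bound of [23], which is optimal up to polylogarithmic factors [10].

*2. Sets closed under operations.* An operation $f$ is *idempotent* if $f(x,\dots,x)=x$. An idempotent operation of arity at least two is a *weak near-unanimity operation* if

$$f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y).$$

Examples are the meet, the majority of three bits, and $x+y+z$ modulo $2$. Operations act on tuples coordinatewise.

**Theorem 8.** *Let $f$ be a weak near-unanimity operation on a non-empty finite set $A$. There is a polynomial $g$, depending only on $A$ and $f$, such that the semilattice of $f$-closed subsets of $A^p$ satisfies $t_m\le m\,g(p)$ for all $m,p\ge1$.*

In the proof, an *algebra* is a non-empty finite set with a weak near-unanimity operation of the same arity as $f$. Products, quotients and subalgebras (non-empty closed subsets) are again algebras. An algebra is *simple* if it has exactly two congruences. A subalgebra of a product is *subdirect* if it projects onto every factor. Homomorphisms, and in particular projections, commute with closure.

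A subalgebra $B$ of $D$ *absorbs* $D$ if some term $h$ of arity at least two takes a value in $B$ whenever at most one of its arguments lies outside $B$. If no proper subalgebra absorbs $D$, then $D$ is *absorption-free*. We use the following case of the theorem of Barto and Kozik [5].

**Absorption Theorem.** *Let $P$ and $D$ be absorption-free algebras, and let $R$ be a subdirect subalgebra of $P\times D$. If the bipartite graph with edge set $R$ is connected, then $R=P\times D$.*

The first lemma is a standard kind of consequence of this theorem.

**Lemma 9.** *If $D_1,\dots,D_p$ are simple and absorption-free, then a strictly increasing chain of subdirect subalgebras of $D_1\times\dots\times D_p$ has at most $p+1$ members.*

**Proof.** A product $P\times D$ of absorption-free algebras is absorption-free. Indeed, the projection of an absorbing subalgebra absorbs $P$, and so equals $P$. By idempotence, its fibre over each point of $P$ absorbs $D$, and so equals $D$.

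Let $R$ be subdirect, and let $R_j$ be its projection on the first $j$ coordinates, with $R_0$ a single point. We show by induction that $R_j$ is absorption-free, and that either $R_j\to R_{j-1}$ is bijective or $R_j=R_{j-1}\times D_j$. In the second case call $j$ *free*.

Regard $R_j$ as a bipartite graph between $R_{j-1}$ and $D_j$. The pairs of elements of $D_j$ with a common neighbour form a reflexive symmetric subalgebra of $D_j^2$. Its transitive closure is a congruence. If this congruence is equality, then $R_j\to R_{j-1}$ is bijective. Otherwise the graph is connected, and the Absorption Theorem shows that $j$ is free. In both cases $R_j$ is absorption-free.

Thus $|R|$ is the product of the numbers $|D_j|$ over the free coordinates. If $R\subseteq R'$, every coordinate free for $R$ is free for $R'$. A strict inclusion therefore adds a free coordinate. □

**Lemma 10.** *Let $D_1,\dots,D_p$ have at most $s$ elements each, let $r,T\ge1$, and put $\Lambda=(ps)^r$. Every sequence of $T\Lambda^2$ points of $D_1\times\dots\times D_p$ has $T$ disjoint non-empty subsequences whose projections on any set of at most $r$ coordinates are equal as sets.*

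**Proof.** A *pattern* assigns values to at least one and at most $r$ coordinates. There are at most $\Lambda$ patterns. While some pattern occurs in at least one but fewer than $T\Lambda$ of the remaining terms, delete those terms. Each pattern causes at most one such step, so fewer than $T\Lambda^2$ terms are deleted.

Some terms remain, and every surviving pattern occurs at least $T\Lambda$ times. Give each of the $T$ subsequences one unused term for each surviving pattern. At most $T\Lambda$ choices are made, so a suitable term is always available. Each subsequence then exhibits exactly the surviving patterns. □

**Proof of Theorem 8.** For an algebra $Q$, let $\rho(Q)$ be the least integer such that its closed subsets satisfy $t_m\le m\rho(Q)$ for all $m$. By the pigeonhole principle, $\rho(Q)\le|Q|$. We repeatedly use the following observation.

$(*)$ If a sequence has at least $m\rho(Q)$ disjoint subsequences whose closures each meet a subalgebra $Q$, then it has a Tverberg $m$-partition.

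To see this, choose a point of $Q$ in each closure, take a Tverberg $m$-partition of these points, and unite the corresponding subsequences.

The fibres of a surjective homomorphism $P\to P'$ are subalgebras, by idempotence. A Tverberg partition of the image of a sequence gives subsequences whose closures all meet one fibre. Hence $(*)$ implies

$$\rho(P)\le\rho(P')\cdot\max\{\rho(Q):Q\text{ is a fibre}\}. \tag{6}$$

In particular, $\rho(P_1\times P_2)\le\rho(P_1)\rho(P_2)$.

Let $g_s(p)$ be the maximum of $\rho$ over products of at most $p$ algebras of size at most $s$. We prove by induction on $s$ that $g_s$ is polynomially bounded. Clearly $g_1=1$. Let $s\ge2$, and write $\gamma=g_{s-1}(p)$.

Up to isomorphism, there are finitely many algebras of size at most $s$. If terms $h_1$ and $h_2$ witness two absorptions, then $h_1(h_2(\cdots),\dots,h_2(\cdots))$, with all variables distinct, witnesses both. Hence one term $h$, of some arity $r\ge2$ independent of $p$, witnesses every absorption in these algebras. Put $\Lambda=(ps)^r$. We first bound $\rho(P)$ for three kinds of products $P=\prod_jD_j$ of at most $p$ factors, all of size $s$.

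(a) *No factor is simple.* Choose in each factor a congruence other than equality and the full relation. All quotients and all congruence classes have fewer than $s$ elements. By (6), $\rho(P)\le\gamma^2$.

(b) *Every factor has a proper absorbing subalgebra.* We claim that $\rho(P)\le\gamma\Lambda^2$. Put $T=m\gamma$, and apply Lemma 10 to a sequence of $T\Lambda^2$ points. The closures $R^1,\dots,R^T$ of the subsequences have the same projections on all sets of at most $r$ coordinates. Let $D'_j$ be their common projection on coordinate $j$.

Among the products $Q=\prod_jQ_j$ that meet $R^1$ and in which each $Q_j$ absorbs $D'_j$, choose a minimal one. The subalgebra $R^1\cap Q$ absorbs $R^1$ by means of $h$, so its $j$th projection absorbs $D'_j$. By minimality, this projection equals $Q_j$. If $Q_j=D_j$, we could replace $Q_j$ by a proper absorbing subalgebra of $D_j$ and still meet $R^1$. Hence $|Q_j|<s$ for all $j$, and $\rho(Q)\le\gamma$.

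We show that every $R^l$ meets $Q$, by the usual argument for absorbing sets (see [4]). We prove by induction on $|J|$ that $R^l$ has a point $x$ with $x_j\in Q_j$ for all $j\in J$. For $|J|\le r$ this follows from the equality of projections. For larger $J$, choose distinct $j_1,\dots,j_r\in J$, and take points $x^1,\dots,x^r\in R^l$ suitable for $J-j_1,\dots,J-j_r$. In each coordinate $j\in J$, at most one of them lies outside $Q_j$. Thus $h(x^1,\dots,x^r)$ is suitable for $J$. The claim now follows from $(*)$.

(c) *Every factor is simple and absorption-free.* We claim that $\rho(P)\le\gamma(p+2)\Lambda^2$. Put $T=m\gamma$. By Lemma 10, a sequence of $T(p+2)\Lambda^2$ points has $T(p+2)$ disjoint non-empty subsequences generating the same subalgebra $D'_j$ in each coordinate $j$. Let $I=\{j:D'_j=D_j\}$. Take $T$ of these subsequences as initial parts. Their closures project to subdirect subalgebras of $\prod_{j\in I}D_j$.

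The other subsequences contain at least $Tp+1$ terms. Examine these terms in turn. If the projection of a term on $I$ is missing from the projected closure of some part, add the term to one such part. By Lemma 9, each part receives at most $p$ terms. Hence we reach a term $y$ whose projection lies in all $T$ projected closures. The closure of every part then meets

$$Q=\prod_{j\in I}\{y_j\}\times\prod_{j\notin I}D'_j.$$

All factors of $Q$ have fewer than $s$ elements, so $(*)$ proves the claim.

Finally, take any product of at most $p$ algebras of size at most $s$. Divide its factors into those of smaller size and those of kinds (a), (b) and (c). By (6),

$$g_s(p)\le g_{s-1}(p)^5\,(p+2)\,(ps)^{4r}.$$

This completes the induction. The theorem is the case $s=|A|$. □

**Corollary 11.** *Fix a non-empty finite set $A$ and a set $\Omega$ of idempotent operations on it. Let $\mathcal K_p$ be the semilattice of $\Omega$-closed subsets of $A^p$.*

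(i) *If some term operation of $\Omega$ is a weak near-unanimity operation, then $M(\mathcal K_p,c)$ is bounded by a polynomial in $p$ and $c$.*

(ii) *Otherwise, for every $p$, some two-site instance of cost $2$ requires at least $2^p$ bits to maximize.*

**Proof.** In case (i), let $f$ be such a term operation. Every $\Omega$-closed set is $f$-closed. Apply Theorems 8, 1 and 4 to the $f$-closed sets, with $n=\max\{2,\lceil p\log|A|\rceil\}$.

In case (ii), we use the following result [8,17]. A finite idempotent algebra with no weak near-unanimity term has a subalgebra $B$ and a homomorphism $\psi$ from $B$ onto a two-element algebra whose operations are all projections. Choose $a,b\in B$ with different images. Every subset of $\psi(B)^p$ is closed, so its preimage in $B^p$ is closed too. Hence disjoint subsets of $\{a,b\}^p$ have disjoint closures. Thus $t_2>2^p$, and Theorem 5 applies. □

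*3. Quasi-concave set functions.* Let $|E|=n$. For every $z\in Z$, let $\mathcal S_z\subseteq2^E$ be closed under intersection, and let $F_z$ be a real quasi-concave function on the non-empty family $\mathcal S_z-\{E\}$. Extend $F_z$ by $-\infty$ to the other subsets of $E$, so that evaluation includes a membership test. Let $\mathrm{cl}_z(X)$ be the intersection of $E$ and all members of $\mathcal S_z$ containing $X$. Define

$$\pi_z(x,X)=\max\{F_z(Y):X\subseteq Y\subseteq E-x\}, \tag{7}$$

where the empty maximum is $-\infty$. Apart from this convention, (7) is the monotone linkage function of [16, Theorem 1]. It satisfies $F_z(X)=\min_{x\in E-X}\pi_z(x,X)$ on $\mathcal S_z-\{E\}$.

**Corollary 12.** *Suppose that each value $F_z(Y)$ can be computed with $c$ bits of communication. Then each value $\pi_z(x,X)$, each closure $\mathrm{cl}_z(X)$, and the minimal maximizer of $F_z$ can be computed with a number of bits polynomial in $n$ and $c$, independently of the number of sites.*

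**Proof.** Replace $F_z$ by $-\infty$ outside the interval in (7). The upper level sets remain closed under intersection, and the evaluation cost does not increase. Corollary 11(i), for the meet on $\{0,1\}$, therefore computes $\pi_z(x,X)$. Next,

$$\mathrm{cl}_z(X)=\{x\in E:\pi_z(x,X)=-\infty\}.$$

Finally, the maximum of $F_z$ is $u^*=\max_{x\in E}\pi_z(x,\varnothing)$. The minimal maximizer is the intersection of all maximizers, which is $\{x\in E:\pi_z(x,\varnothing)<u^*\}$. □

For two sites, this special case can also be obtained by applying [23] once for each cardinality. After all smaller members of an intersection-closed family have been excluded, at most one member of the next size remains. That argument relies on a least member, which the level sets in Theorem 6 and Corollary 11 need not have.

## 5. Conclusions

For intersection-closed families of level sets, evaluation yields maximization with polynomial communication overhead exactly when Tverberg partitions exist within polynomial bounds. For families defined by a fixed finite idempotent algebra, this happens exactly when the algebra has a weak near-unanimity term.

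Two features of the model matter. First, quasi-concavity is required for every combination of data. If each candidate has its own site holding one bit, and we are merely promised that at most one bit is $1$, then all sites must speak. Second, we do not bound local computation. A polynomial-time analogue of Corollary 12, applied to families with at most one member, would find unique witnesses and so imply $\mathrm P=\mathrm{UP}$.

Kempner and Muchnik [16] also ask whether efficient optimization implies efficient closure. This has a short answer, even for running time, if the optimizer accepts any monotone linkage function and returns the minimal maximizer. Given $X$, let $\pi(x,Y)$ be $0$ for $x\in X$ and $1$ otherwise. If the optimal value is $1$, the minimal maximizer is the closure of $X$. Otherwise the closure is $E$.

We do not know whether the Radon number gives a polynomial characterization for two sites. This would follow from a bound on $t_n$ polynomial in $t_2$ and $n$. For bounded $t_2$, Tverberg numbers are known to grow linearly [20]. We also do not know whether the degree of the polynomial in Theorem 8 can be made independent of the algebra.
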